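# Learning Uncertainty Dependent Safety Certificates Without Exploration: Sharp Rates Along a Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a safe set depends on an unknown function $d$, its barrier certificate contains derivatives of $d$, although only noisy values of $d$ are measured. In this paper, we ask whether these derivative terms are learned along the trajectory that the system happens to follow, with no excitation. Let $d$ lie in the reproducing kernel Hilbert space of a Matérn kernel of noninteger smoothness $\nu$ in dimension $D$, and let the trajectory have $m$ bounded derivatives. For $j<\min(m,\nu)$, we show that the Gaussian process variance of the $j$-th time derivative of $d(x(t))$, integrated up to time $T$, has worst-case order exactly
$$T^{j/m}+T^{(D+2j)/(2\nu+D)}.$$
We then build confidence sets that are valid under arbitrary feedback and attain this order up to logarithms, and show that no confidence intervals do better. Finally, we design a safety filter that never explores and keeps the unknown safe set invariant. Its cumulative squared deviation from the filter that knows $d$ is $\tilde O(T^{1/2}+T^{(D+2)/(2\nu+D)})$. For $2<\nu\le 2+D/2$, this is minimax optimal up to logarithms among all controllers that enforce the certificate, including those that explore.

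## I. INTRODUCTION

A learning controller remains safe by tightening its constraints in proportion to what it does not know. Such a margin is acceptable only if it shrinks as the system operates. For control barrier functions [2], [3] combined with Gaussian processes (GPs), there is a standard reason to expect this. The margin is proportional to the posterior standard deviation at the current state, and the current state is where the next measurement is taken.

This reason fails in the setting of Chekan and Langbort [1], where the safe set itself depends on the unknown term $d$. Their certificate contains the derivative of $d$, and a measurement of $d$ at a point says nothing about its derivative there. If the system stays at rest, their derivative margin never shrinks. They add an exploration phase, but give no rate for the margin. We ask whether exploration is needed at all.

GP-based safe exploration was developed for regions of attraction in [4], and certificates with uncertain or higher-order barriers are treated in [5], [6]. The main concern of these works is that the certificate be valid. For function values, the cumulative posterior variance is controlled by the information gain $\gamma_T$ [7], [8], which in continuous time is Duncan's identity [9]. For Matérn kernels, $\gamma_T=\tilde O(T^{D/(2\nu+D)})$ [10]. The error in filtering the derivative of a *stationary* signal is classical in demodulation theory [11].

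Guarantees for derivatives of an unknown function rely on measurements that fill the domain or are chosen for that purpose [12]–[14]. The closest recent work is by von Rohr, Vernade and Fiedler [15]. They prove time-uniform gradient intervals with a factor of order $\sqrt{\gamma_T}$, and make them narrow by designing batches of queries. For GP intervals this factor cannot be removed in general [16], [17]. We know of no earlier rate for derivative uncertainty along an arbitrary trajectory.

Our starting point is that a certificate needs the derivative of $d$ only in the direction of motion. We show that the cost of learning the $j$-th such derivative is

$$R_j(T):=T^{j/m}+T^{(D+2j)/(2\nu+D)}. \tag{1}$$

The second term is $T$ times the classical squared error for a $j$-th derivative under a space-filling design [12]. The first term comes from small, fast vibrations of the state. Thus, once $m\ge j(2\nu+D)/(D+2j)$, every trajectory learns the derivatives it needs at the space-filling rate. Below this threshold, the rate is set by the smoothness of the motion alone.

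Several ingredients are borrowed. We use Littlewood–Paley decompositions, and Theorem 1 is an interpolation inequality of Landau–Kolmogorov type. Partitioning the domain to avoid the factor $\sqrt{\gamma_T}$ appears in [18], and local polynomials with a kernel remainder in [19]. Recursively built instruments for adaptive data appear in [20], and the energy identity of the gradient adaptive law is classical [21]. Scaling an action toward a known safe one is standard in safe bandits [22].

Section II states the problem. Section III determines the posterior variance and constructs the confidence sets. Section IV gives the controller and a lower bound for all certified controllers, and Section V concludes. The longer proofs are in the Appendix.

## II. PRELIMINARIES

### A. Barrier Certificates with an Uncertain Safe Set

Let $\mathcal X=[0,1]^D$, and consider

$$\dot x=f(x)+g(x)u+Ed(x),\qquad \mathcal K_d=\{x\in\mathcal X: H_d(x)\ge0\}, \tag{2}$$

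where $H_d(x)=h(x)+\mathcal F(d(x))$. The function $d:\mathbb R^D\to\mathbb R^{D'}$ is unknown, while $f,g,h,\mathcal F$ and the matrix $E$ are known. The model of [1] is $E=I$. The case $E=0$ describes an unknown field that affects only the constraint.

For a gain $K_H>0$, the exponential control barrier function (ECBF) condition of relative degree one is

$$\mathcal B_d(x,u):=\nabla H_d(x)^\top\big(f(x)+g(x)u+Ed(x)\big)+K_HH_d(x)\ge0. \tag{3}$$

### B. Derivatives Along the Trajectory

In [1], the terms $\partial d/\partial x$ and $d\,\partial d/\partial x$ in (3) receive separate confidence intervals. Along a solution of (2), however,

$$\mathcal B_d=\nabla h^\top\dot x+\nabla\mathcal F(d)^\top(d\circ x)'(t)+K_HH_d .$$

So the Jacobian of $d$ enters only through the time derivative of $d\circ x$. Likewise, an ECBF condition of relative degree $r$ involves $(d\circ x)^{(j)}$ for $j\le r$.

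**Definition 1.** For an integer $m\ge2$ and $L\ge1$, let $\mathcal P_m(L)$ be the set of $C^{m-1}$ paths $x:[0,T]\to\mathcal X$ such that $x^{(m-1)}$ is Lipschitz and $|x^{(l)}|\le L$ almost everywhere for $1\le l\le m$.

Lipschitz dynamics under a Lipschitz policy, as assumed in [1], give $m=2$.

**Problem 1.** Determine the cumulative squared uncertainty of $(d\circ x)^{(j)}(t)$ in the worst case over $x\in\mathcal P_m(L)$, when only past values of $d\circ x$ are measured. Determine how closely a controller that enforces (3) can follow the one that knows $d$.

Throughout, $T\ge2$. The constants $c,C>0$ may change from line to line. They depend on the fixed problem data, but never on $T$, the confidence level $\delta$, the path, or the particular $d$.

## III. GAUSSIAN PROCESS ALONG A TRAJECTORY

### A. Basic results

We use continuous-time versions of the measurement and norm assumptions of [1].

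**Assumption 1.** The measurement is $\mathrm dY_t=d(x(t))\,\mathrm dt+\mathrm dW_t$. Here $W$ is a standard Brownian motion for a filtration to which the continuous path $x$ is adapted.

As in [1], the state is available for feedback, and our estimators learn $d$ from the noisy measurement alone. A different noise intensity only changes constants.

**Assumption 2.** Each component of $d$ has norm at most $B$ in the reproducing kernel Hilbert space $\mathcal H_k$. The kernel $k$ is a Matérn kernel on $\mathbb R^D$ of noninteger smoothness $\nu>1$, with $k(x,x)=1$.

Up to equivalence of norms, $\mathcal H_k$ is the $L^2$ Sobolev space of order $\nu+D/2$ [23]. It therefore embeds continuously in the Hölder space $C^\nu(\mathbb R^D)$. In this section $d$ is scalar, and $j$ is an integer with $0\le j<\min(m,\nu)$.

Put $\phi(t)=k(x(t),\cdot)$. For $x\in\mathcal P_m(L)$, the embedding shows that $\phi$ is $C^j$ in norm and that $(v\circ x)^{(j)}(t)=\langle v,\phi^{(j)}(t)\rangle$. Write $\phi\phi^\top$ for the rank-one operator, and set $\|v\|_A^2=\langle v,Av\rangle$ and $V_t=I+\int_0^t\phi\phi^\top \mathrm ds$. The GP posterior variance of $(d\circ x)^{(j)}(t)$ at time $t$ is

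$$\sigma_j^2(t)=\|\phi^{(j)}(t)\|^2_{V_t^{-1}}=\sup_{v\ne0}\frac{|(v\circ x)^{(j)}(t)|^2}{\|v\|_k^2+\int_0^tv(x(s))^2\,\mathrm ds}. \tag{4}$$

The information gain is $\gamma_T=\frac12\log\det V_T\le T/2$.

For bounded measurable $\psi$ and $U_t=I+\int_1^t\psi\psi^\top\mathrm ds$, differentiating the determinant gives the elliptical potential identity

$$\int_1^T\|\psi(t)\|^2_{U_t^{-1}}\,\mathrm dt=\log\det U_T. \tag{5}$$

This does not apply directly to (4) when $j\ge1$, because $V_t$ is built from $\phi$ and not from $\phi^{(j)}$.

### B. Posterior variance of derivatives

We recover (5) one frequency band at a time. Fix $\eta\in C_c^\infty(0,\frac12)$ with $\int\eta=1$ and $\int s^l\eta(s)\,\mathrm ds=0$ for $1\le l\le M$, where $M=m\lceil\nu\rceil$. Put

$$\zeta_0=\eta^{(j)},\qquad \zeta_i(s)=\eta^{(j)}(s)-2^{-j-1}\eta^{(j)}(s/2)\quad(i\ge1).$$

For $i\ge1$ and $0\le l\le M$, integration by parts gives
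$$\int s^l\zeta_i=(1-2^{l-j})\int s^l\eta^{(j)}=0.$$
Given $\omega_0\ge1$, set $\omega_i=2^i\omega_0$ and, for $t\ge 1$,

$$\psi_i(t)=\int_0^1\zeta_i(s)\,\phi(t-s/\omega_i)\,\mathrm ds,\qquad G_i=\int_1^T\psi_i\psi_i^\top\mathrm dt .$$

**Lemma 1.** For $t\ge1$ we have $\phi^{(j)}(t)=\sum_{i\ge0}\omega_i^j\psi_i(t)$. Moreover,

$$\Big(\int_1^T\sigma_j^2\,\mathrm dt\Big)^{1/2}\le C\sum_{i\ge0}\omega_i^j\,\big(\log\det(I+G_i)\big)^{1/2}. \tag{6}$$

*Proof.* After integration by parts, the sum up to $i=n$ telescopes to $\int\eta(s)\phi^{(j)}(t-s/\omega_n)\,\mathrm ds$, which tends to $\phi^{(j)}(t)$.

The filters are causal, so Minkowski's inequality gives
$$\int_1^t\langle v,\psi_i\rangle^2\le\|\zeta_i\|_{L^1}^2\int_0^t\langle v,\phi\rangle^2$$
for all $v$ and $t$. Hence $I+\int_1^t\psi_i\psi_i^\top\preceq CV_t$. By (5), $\int_1^T\|\psi_i\|^2_{V_t^{-1}}\le C\log\det(I+G_i)$. The triangle inequality now gives (6). ∎

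Lemma 1 does not use the Matérn structure, and it gives a bound for every smooth kernel.

**Theorem 1.** Let $k$ be any $C^{2m}$ kernel on $\mathbb R^D$ with $k(x,x)\le1$, and let $0\le j<m$. For every $x\in\mathcal P_m(L)$,

$$\int_0^T\sigma_j^2(t)\,\mathrm dt\le C(1+\gamma_T)^{1-j/m}\,T^{j/m}.$$

*Proof.* Take $M=m$. The feature map is $C^m$ in norm [24], so $\phi^{(m-1)}$ is Lipschitz. The vanishing moments give $\|\psi_i\|_k\le C\omega_i^{-m}$ for $i\ge1$. Hence $\log\det(I+G_i)\le\operatorname{tr}G_i\le CT\omega_i^{-2m}$.

Also $G_0\preceq C(V_T-I)$, so $\log\det(I+G_0)\le C\gamma_T$. Apply (6) with $\omega_0^{2m}=T/(1+\gamma_T)\ge1$. The interval $[0,1]$ contributes a constant. ∎

For Matérn kernels with $1\le j<m<\nu$, inserting the worst-case information gain in Theorem 1 loses a power of $T$. The reason is that only the coarse spatial features of $d$ contribute much to high temporal frequencies. We now quantify this.

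A *patch* of radius $\tau=2^{-\ell}$, $\ell\ge0$, is a cube $Q=\{y:|y-z_Q|_\infty\le\tau\}$ with centre $z_Q\in\tau\mathbb Z^D\cap\mathcal X$. There are at most $(2/\tau)^D$ such patches. Let $q=\lfloor\nu\rfloor$. Let $\mathcal S_Q\subset\mathcal H_k$ be spanned by the representers of the derivatives of order at most $q$ at $z_Q$, and let $P_Q$ be the orthogonal projection onto it. Then $\dim\mathcal S_Q\le p:=\binom{q+D}{D}$, and $\mathcal S_Q^\perp$ consists of the functions for which those derivatives vanish.

From now on, $\tau_*$ is the dyadic radius with $\tau_*^{-1}\le T^{1/(2\nu+D)}<2\tau_*^{-1}$, and $\omega_0=2L/\tau_*$. Define

$$\epsilon_0(\tau)=\tau^\nu,\qquad \epsilon_i(\tau)=\omega_i^{-\nu}+\tau^{\nu-1}\omega_i^{-m}\quad(i\ge1).$$

**Lemma 2.** Let $x\in\mathcal P_m(L)$, $t\in[1,T]$, and let $\tau\in[\tau_*,1]$ be dyadic. Let $Q$ be a patch of radius $\tau$ with centre nearest to $x(t)$. Then $x([t-1/\omega_i,t])\subset Q$, and

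$$\|(I-P_Q)\psi_i(t)\|_k\le C\epsilon_i(\tau),\qquad \|\psi_i(t)\|_k\le C\epsilon_i(1).$$

The effective dimension of band $i$ is therefore at most of the order of

$$N_i=\min\Big\{T\epsilon_i(1)^2,\ \min_{\tau\in[\tau_*,1]\text{ dyadic}}\big(\tau^{-D}+T\epsilon_i(\tau)^2\big)\Big\}. \tag{7}$$

**Lemma 3.** We have $\sum_{i\ge0}\omega_i^jN_i^{1/2}\le CR_j(T)^{1/2}$.

**Theorem 2.** For the kernel of Assumption 2 and all large $T$,

$$c\,R_j(T)\le\sup_{x\in\mathcal P_m(L)}\int_0^T\sigma_j^2(t)\,\mathrm dt\le C\,R_j(T).$$

There is no logarithmic factor, even when the two exponents in (1) coincide. For bounded acceleration and $j=1$, the order is $T^{(D+2)/(2\nu+D)}$ up to $\nu=2+D/2$, and $\sqrt T$ for every larger $\nu$.

The condition $m>j$ is necessary for a sublinear bound. With $m=j$, the vibrating path in the proof gives order $T$. In particular, a speed limit alone does not suffice for $j=1$.

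### C. Confidence sets under feedback

Multiplying $\sigma_1$ by the factor $\sqrt{\gamma_T}$ of [1], [15] gives valid intervals. The resulting bound $\gamma_TR_1(T)$, however, is not sublinear in the worst case once $D\ge2\nu-2$. Regressing separately in each band is not justified either, because under feedback the filtered regressors are correlated with the filtered noise. We instead test the unfiltered residual against causal instruments.

For a patch $Q$ and $e\in\mathcal S_Q$, run the gradient adaptive law

$$w^e_t=\mathbf 1\{x(t)\in Q\}\,\big(e-\rho^e_t\big)(x(t)),\qquad \dot\rho^e_t=w^e_t\,(I-P_Q)\phi(t),\qquad\rho_0^e=0. \tag{8}$$

This law tries to imitate $e$ along the path by a function $\rho_t^e\in\mathcal S_Q^\perp$, and $w^e$ is its error. By linearity, $w_t^e=\langle e,w_t^Q\rangle$ for an adapted vector $w_t^Q\in\mathcal S_Q$. For $Q$ of radius $\tau$, put

$$A_t^Q=I+\int_0^tw_s^Q(w_s^Q)^\top\mathrm ds,\qquad \beta_t^Q=p\log(1+t)+2\log\frac{(2/\tau)^{D+1}}{\delta}.$$

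Let $\mathcal C_n$ be the set of $v$ with $\|v\|_k\le B$ such that, for all patches $Q$ and all $l=1,\dots,n$,

$$\Big\|\int_0^lw_s^Q\big(\mathrm dY_s-v(x(s))\,\mathrm ds\big)\Big\|^2_{(A_l^Q)^{-1}}\le\beta_l^Q. \tag{9}$$

These sets are convex, weakly compact and decreasing in $n$. Their construction does not use $j$, $m$, $L$ or $T$.

To allow a delay for control design, put $n(t)=\max(\lfloor t\rfloor-1,0)$. Define the width

$$\Delta_j(t)=\sup_{v,\tilde v\in\mathcal C_{n(t)}}\big|\big((v-\tilde v)\circ x\big)^{(j)}(t)\big|,$$

with $\Delta_j(t)=0$ if the set is empty.

**Theorem 3.** Let Assumptions 1 and 2 hold, and let $\delta\in(0,1)$.

(a) With probability at least $1-\delta$, $d\in\mathcal C_n$ for all $n$.

(b) For every realization with $x\in\mathcal P_m(L)$,
$$\int_0^T\Delta_j(t)^2\,\mathrm dt\le C\,R_j(T)\,\log T\,\log(T/\delta).$$

(c) For large $T$ there is a deterministic $x\in\mathcal P_m(1)$ with the following property. Suppose that intervals $I_t$, computed from the whole record $Y_{[0,T]}$, contain $(d\circ x)^{(j)}(t)$ with probability at least $3/4$ for each $t$ and each $\|d\|_k\le B$. Then $\mathbb E\int_0^T|I_t|^2\,\mathrm dt\ge cR_j(T)$ under $d=0$.

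## IV. EXPONENTIAL CBF CONSTRAINTS IN CLOSED LOOP

We now filter a nominal policy $\pi_0(t,x)$, which may be unsafe. As is usual in safe learning, a backup policy $\pi_b(x)$ is given.

**Assumption 3.** We have $\nu>2$. The maps $f,g,\nabla h$ are Lipschitz on $\mathcal X$, and $\nabla\mathcal F$ is locally Lipschitz. The policies $\pi_0,\pi_b$ are bounded and Lipschitz, with values in a convex input set. The set $\mathcal K_d$ contains $x(0)$ and lies in the interior of $\mathcal X$. For a known $\kappa>0$, we have $\mathcal B_d(x,\pi_b(x))\ge\kappa$ on a neighbourhood of $\mathcal K_d$.

By convention, the state is frozen if it ever reaches $\partial\mathcal X$. For a candidate model $v$, define

$$a_v=\max\{\kappa,\mathcal B_v(x,\pi_b)\},\qquad b_v=\mathcal B_v(x,\pi_b)-\mathcal B_v(x,\pi_0),\qquad \alpha_v=\frac{a_v}{\max(a_v,b_v)}.$$

On $\mathcal K_d$, the *oracle filter* $\pi^*=\pi_b+\alpha_d(\pi_0-\pi_b)$ moves from $\pi_b$ toward $\pi_0$ as far as (3) allows. For a scalar input it is the usual minimum-deviation barrier filter. We measure performance by

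$$\operatorname{Reg}(T)=\int_0^T|u(t)-\pi^*(t,x(t))|^2\,\mathrm dt .$$

Let $\mathcal C_n$ now denote the product of the sets (9) over the components of $d$, each at level $\delta/D'$. Put $\underline\alpha_n=\min_{v\in\mathcal C_n}\alpha_v$, with value $0$ if the set is empty, and $\underline\alpha_{-1}=\underline\alpha_0$. For $t\in[n,n+1]$, apply

$$u=\pi_b+\alpha\,(\pi_0-\pi_b),\qquad \alpha=(n+1-t)\,\underline\alpha_{n-1}+(t-n)\,\underline\alpha_n. \tag{10}$$

Blending successive policies keeps the acceleration bounded, so the closed loop satisfies the hypothesis of Theorem 3(b).

**Theorem 4.** Under Assumptions 1–3 and the policy (10), the following holds with probability at least $1-\delta$. For all $t\ge0$ we have $x(t)\in\mathcal K_d$ and $\mathcal B_d(x(t),u(t))\ge0$. For all $T\ge2$,

$$\operatorname{Reg}(T)\le C\big(T^{1/2}+T^{(D+2)/(2\nu+D)}\big)\log T\,\log(T/\delta).$$

This bound is sublinear in every dimension. The policy (10) also inherits any control Lyapunov inequality that $\pi_0$ and $\pi_b$ both satisfy, since such inequalities are affine in $u$.

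Call a nonanticipating, possibly randomized controller *certified* if, for every $d$ satisfying Assumptions 2 and 3, it keeps $x(t)\in\mathcal K_d$ and satisfies (3) for all $t\le T$ with probability at least $7/8$. A certified controller may explore, and its input need not be continuous.

**Theorem 5.** For all large $T$ there is an instance with $E=0$, whose constants in Assumption 3 do not depend on $T$, on which every certified controller satisfies

$$\mathbb P\Big(\operatorname{Reg}(T)\ge c\,T^{(D+2)/(2\nu+D)}\Big)\ge\tfrac14\qquad\text{under } d=0 .$$

We take $E=0$ so that no controller can bypass the noisy sensor by differentiating the state. For $2<\nu\le2+D/2$, Theorems 4 and 5 determine the minimax regret over the systems (2) up to logarithms. This range includes the Matérn-$5/2$ kernel in every dimension, where the rate is $T^{(D+2)/(D+5)}$.

## V. SUMMARY AND CONCLUSION

The derivative terms in an uncertainty dependent barrier certificate are learned along any sufficiently smooth trajectory. Their worst-case cumulative posterior variance has the exact order (1). Confidence sets valid under feedback attain this order up to logarithms, and they yield a safe filter that needs no exploration phase.

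For $\nu>2+D/2$ and $m=2$, we proved that $\sqrt T$ is optimal for first-derivative confidence widths, but not that it is optimal for control regret. Exploration may help in that range. Our estimates cover higher derivatives, while the closed-loop theorem covers relative degree one. We have not addressed sampled measurements or the cost of computing (10).

## APPENDIX

**Proof of Lemma 2**

We have $|x(t)-z_Q|_\infty\le\tau/2$. On the window $[t-1/\omega_i,t]$ the path moves by at most $L/\omega_0\le\tau/2$, so it stays in $Q$.

Let $r\in\mathcal S_Q^\perp$ have unit norm. The Hölder embedding and Taylor's theorem at $z_Q$ give

$$|\partial^{\mathbf a}r|\le C\tau^{\nu-|\mathbf a|}\quad\text{on }Q,\qquad|\mathbf a|\le q. \tag{11}$$

Taking $\mathbf a=0$ gives $|\langle r,\psi_0(t)\rangle|\le C\tau^\nu$.

Now let $i\ge1$ and $\omega=\omega_i$. Let $\bar r$ be the Taylor polynomial of $r$ of degree $q$ at $x(t)$. Let $\bar x$ be the Taylor polynomial of $x$ of degree $m-1$ at $t$. For $s$ in the window,

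$$|r(x(s))-\bar r(x(s))|\le C\omega^{-\nu},\qquad|x(s)-\bar x(s)|\le C\omega^{-m}.$$

Both $x(s)$ and $\bar x(s)$ lie within $C/\omega\le C\tau$ of $x(t)$. On that ball, (11) at the point $x(t)$ gives $|\nabla\bar r|\le C\tau^{\nu-1}$. Thus $r\circ x$ is within $C\epsilon_i(\tau)$ of $\bar r\circ\bar x$ on the window.

The function $\bar r\circ\bar x$ is a polynomial of degree at most $q(m-1)\le M$, so $\zeta_i$ annihilates it. Hence $|\langle r,\psi_i(t)\rangle|\le C\epsilon_i(\tau)$, which is the first bound.

For an arbitrary unit vector $r\in\mathcal H_k$, (11) holds with $1$ in place of $\tau$. The same argument then gives the second bound. ∎

**Proof of Lemma 3**

Note that $\tau_*^{-D-2j}\le R_j(T)$. Choosing $\tau=\tau_*$ gives $N_0\le C\tau_*^{-D}$, which handles the term $i=0$.

Put $\lambda_i=T\omega_i^{-2m}$ and $\vartheta=D/(D+2\nu-2)\in(0,1)$. We claim that, for $i\ge1$,

$$N_i\le C\big(T\omega_i^{-2\nu}+\min(\lambda_i,\lambda_i^\vartheta)\big). \tag{12}$$

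If $\lambda_i\le1$, use the first entry of (7). Otherwise take the dyadic $\tau$ with $\tau^{-1}\le\lambda_i^{1/(D+2\nu-2)}<2\tau^{-1}$. Since $\omega_i\ge2/\tau_*$,
$$\lambda_i<(2/\tau_*)^{2\nu+D-2m}\le(2/\tau_*)^{2\nu+D-2},$$
so $\tau\ge\tau_*$. Both $\tau^{-D}$ and $\lambda_i\tau^{2\nu-2}$ are at most $C\lambda_i^\vartheta$. This proves (12).

It remains to bound three sums. Since $j<\nu$,
$$\sum_i\omega_i^j(T\omega_i^{-2\nu})^{1/2}\le CT^{1/2}\omega_0^{j-\nu}\le C\tau_*^{-j-D/2}.$$

The condition $\lambda_i\le1$ means $\omega_i\ge T^{1/(2m)}$. Since $j<m$,
$$\sum_{\lambda_i\le1}\omega_i^j\lambda_i^{1/2}\le CT^{j/(2m)}.$$

Finally, consider the terms $\omega_i^j\lambda_i^{\vartheta/2}=T^{\vartheta/2}\omega_i^{j-m\vartheta}$ with $\lambda_i>1$. If $j>m\vartheta$, they increase geometrically and sum to at most $CT^{j/(2m)}$. If $j\le m\vartheta$, there are at most $C\log T$ of them, and each is at most
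$$\omega_0^j\lambda_0^{\vartheta/2}\le C\tau_*^{-j-D/2}\,\tau_*^{(m-1)\vartheta}.$$
Since $m\ge2$, the last factor absorbs $\log T$. ∎

**Proof of Theorem 2**

*Upper bound.* By Lemmas 1 and 3, it suffices to prove $\log\det(I+G_i)\le CN_i$. If the first entry of (7) is the minimum, this follows from $\log\det(I+G_i)\le\operatorname{tr}G_i$ and Lemma 2.

Otherwise, let $\tau=2^{-\Lambda}$ attain the minimum. Let $F_\ell$ be the sum of the spaces $\mathcal S_Q$ over the patches of radius $2^{-\ell}$, and put $F_{-1}=\{0\}$. These spaces increase with $\ell$, because the grids of centres do. Decompose $\mathcal H_k$ into the blocks $F_\ell\ominus F_{\ell-1}$, $0\le\ell\le\Lambda$, and $F_\Lambda^\perp$. By Fischer's inequality, $\log\det(I+G_i)$ is at most the sum of the corresponding quantities for the diagonal blocks.

By Lemma 2, the block on $F_\Lambda^\perp$ has trace at most $CT\epsilon_i(\tau)^2\le CN_i$. The block with $\ell=\Lambda-l$ has dimension at most $C2^{-lD}N_i$ and trace at most $CT\epsilon_i(2^l\tau)^2\le C4^{\nu l}N_i$.

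A block of dimension at most $n$ and trace at most $a$ contributes at most $n\log(1+a/n)$. Therefore

$$\log\det(I+G_i)\le CN_i+CN_i\sum_{l\ge0}2^{-lD}\log\big(1+C2^{l(2\nu+D)}\big)\le CN_i.$$

*Lower bound.* For each of the two terms of $R_j(T)$, we construct a path $x\in\mathcal P_m(1)$, a set of times $\mathcal T'$, and functions $v_t$ for $t\in\mathcal T'$. They will satisfy

$$\|v_t\|_k^2+\int_0^Tv_t(x(s))^2\,\mathrm ds\le C, \tag{13}$$

and $\int_{\mathcal T'}|(v_t\circ x)^{(j)}(t)|^2\,\mathrm dt$ will be at least $c$ times that term. By (4), the path for the larger term then proves the lower bound.

*A vibrating path.* Let
$$x_1(t)=\tfrac12+\tfrac12T^{-1/2}\sin(T^{1/(2m)}t),$$
and keep the other coordinates constant. Let $v_t=v$ be a fixed smooth, compactly supported function with $v(y)=y_1-\frac12$ on $\mathcal X$. Then (13) holds, and $\int_0^T|(v\circ x)^{(j)}|^2\ge cT^{j/m}$.

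*A sweeping path.* Fix a smooth $2\pi$-periodic function $\theta\ge0$ that vanishes on $[0,1]$ but not identically. For a small fixed $\varepsilon>0$, put

$$\varsigma(s)=\tfrac34-\varepsilon\int_0^\infty\exp(-r)\,\theta(s-r)\,\mathrm dr,\qquad \xi_l(t)=\varsigma(\tau_*^{\,l-1}t),\quad l=1,\dots,D.$$

Then $\varsigma+\varsigma'=\frac34-\varepsilon\theta$ and $\max\varsigma<\frac34$. In particular, $\varsigma'=\frac34-\varsigma\ge c$ on $[0,1]$. For small $\varepsilon$ we have $\xi\in\mathcal P_m(1)$. Each coordinate of $\xi+\dot\xi$ is a convex combination of values of $\varsigma$ and $\varsigma+\varsigma'$. Hence both $\xi$ and $\xi+\dot\xi$ lie in $Z=[\frac14,\frac34]^D$.

Let $\mathcal T$ be the set of $t\in[0,T]$ such that $\tau_*^{\,l-1}t\bmod2\pi\in[0,1]$ for every $l$. We claim that, for large $T$ and every $y\in\mathbb R^D$,

$$|\mathcal T|\ge cT,\qquad\big|\{t\in\mathcal T:|\xi(t)-y|_\infty\le\tau_*\}\big|\le CT\tau_*^D. \tag{14}$$

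The $l$-th condition selects an interval of length $\tau_*^{1-l}$ from each period of $\xi_l$. For $l\ge2$, this interval contains at least $c/\tau_*$ full periods of $\xi_{l-1}$. The number of periods of $\xi_D$ in $[0,T]$ is of order $T\tau_*^{D-1}$. This gives the first bound.

Since $\varsigma'\ge c$ on $[0,1]$, the extra condition $|\xi_l-y_l|\le\tau_*$ shortens each selected interval to length at most $C\tau_*^{2-l}$. For $l\ge2$, such an interval meets at most $C$ periods of $\xi_{l-1}$. Each period of $\xi_D$ therefore contributes at most $C\tau_*$. This gives the second bound.

Let $\chi$ be smooth, supported in $[-1,1]^D$, and equal to $y_1^j/j!$ near the origin. For $t\in\mathcal T$, put

$$v_t(y)=\tau_*^\nu\,\chi\big((y-\xi(t))/\tau_*\big). \tag{15}$$

Sobolev scaling gives $\|v_t\|_k\le C$. Also,
$$(v_t\circ\xi)^{(j)}(t)=\tau_*^{\nu-j}\dot\xi_1(t)^j\ge c\tau_*^{\nu-j}.$$

For *any* path $x$, Fubini's theorem and (14) give
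$$\int_{\mathcal T}\int_0^Tv_t(x(s))^2\,\mathrm ds\,\mathrm dt\le CT^2\tau_*^{2\nu+D}\le CT.$$
By Markov's inequality, for any random path $x$ there is a deterministic set $\mathcal T'\subset\mathcal T$ with

$$|\mathcal T'|\ge cT,\qquad \mathbb E\int_0^Tv_t(x(s))^2\,\mathrm ds\le C\quad(t\in\mathcal T'). \tag{16}$$

Taking $x=\xi$ gives (13). The integral over $\mathcal T'$ is at least $cT\tau_*^{2\nu-2j}\ge cT^{(D+2j)/(2\nu+D)}$. ∎

**Proof of Theorem 3**

Fix a patch $Q$ and drop the superscript $Q$. From (8), for $r\in\mathcal S_Q^\perp$,

$$\int_0^tw_s^e\,r(x(s))\,\mathrm ds=\langle\rho_t^e,r\rangle,\qquad\int_0^tw_s^e\,e(x(s))\,\mathrm ds=\int_0^t(w_s^e)^2\,\mathrm ds+\tfrac12\|\rho_t^e\|_k^2. \tag{17}$$

The second identity and the Cauchy–Schwarz inequality give $\int_0^t(w^e)^2\le t\|e\|_k^2$. Hence $\det A_t\le(1+t)^p$.

*Part (a).* We use the method of mixtures [8]. Average $\exp\big(\int_0^tw^e\,\mathrm dW-\frac12\int_0^t(w^e)^2\big)$ over a standard Gaussian $e\in\mathcal S_Q$. This gives the nonnegative supermartingale
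$$(\det A_t)^{-1/2}\exp\Big(\tfrac12\Big\|\int_0^tw\,\mathrm dW\Big\|_{A_t^{-1}}^2\Big),$$
which starts at $1$. By Ville's inequality, $d$ ever violates (9) for this patch with probability at most $\delta(\tau/2)^{D+1}$. The sum over all patches is at most $\delta$.

*Part (b).* Let $\bar\beta=\log(T/\delta)$. Fix a band $i$ and a dyadic $\tau\in[\tau_*,1]$, and write $\epsilon=\epsilon_i(\tau)$. Partition $[1,T]$ into sets $J_Q$ according to the centre nearest to $x(t)$, breaking ties in a fixed order. Fix $Q$, an integer $n\le T$, and $v,\tilde v\in\mathcal C_n$. Write $v-\tilde v=e+r$ with $e\in\mathcal S_Q$ and $r\in\mathcal S_Q^\perp$. Both have norm at most $2B$.

*Step 1: the instrument has small energy.* Let $S_l=\int_0^l(w^e)^2$ for an integer $1\le l\le n$. Subtract the two vectors bounded in (9), and take the inner product with $e$. By (17),

$$S_l+\tfrac12\|\rho_l^e\|_k^2+\langle\rho_l^e,r\rangle\le2\sqrt{\beta_l}\,\big(\|e\|_k^2+S_l\big)^{1/2}\le2\beta_l+2B^2+\tfrac12S_l .$$

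Now $\langle\rho_l^e,r\rangle\ge-\frac14\|\rho_l^e\|_k^2-4B^2$, and $\beta_l\le C\bar\beta$ because $\tau\ge\tau_*$. Hence $S_l+\|\rho_l^e\|_k^2\le C\bar\beta$. Since $\|\dot\rho^e\|_k\le|w^e|$, this extends to noninteger times:

$$\int_0^n(w_s^e)^2\,\mathrm ds+\sup_{t\le n}\|\rho_t^e\|_k^2\le C\bar\beta. \tag{18}$$

*Step 2: the past energy of $e$ in band $i$ is small.* Let $t\in J_Q$ with $t\le n$, and let $s\in[t-1/\omega_i,t]$. By Lemma 2, $x(s)\in Q$, so (8) gives

$$e(x(s))=w_s^e+\rho_t^e(x(s))+(\rho_s^e-\rho_t^e)(x(s)).$$

Apply the filter $\zeta_i$. Since $\rho_t^e\in\mathcal S_Q^\perp$, Lemma 2 bounds the middle term, and we get

$$|\langle e,\psi_i(t)\rangle|\le\int_0^1|\zeta_i(s)|\,|w^e_{t-s/\omega_i}|\,\mathrm ds+C\epsilon\|\rho_t^e\|_k+C\int_{t-1}^t|w_s^e|\,\mathrm ds .$$

By Minkowski's inequality and (18),

$$\int_{J_Q\cap[0,n]}\langle e,\psi_i(t)\rangle^2\,\mathrm dt\le C\bar\beta\,(1+\epsilon^2|J_Q|). \tag{19}$$

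*Step 3: from past energy to present width.* On $\mathcal S_Q$, define
$$U_t=I+\int_{J_Q\cap[1,t]}(P_Q\psi_i)(P_Q\psi_i)^\top\mathrm ds.$$
Take $t\in J_Q$ and $n=n(t)$. Since $t\le n+2$ and $\psi_i$ is bounded, (19) gives $\|e\|_{U_t}^2\le C\bar\beta(1+\epsilon^2|J_Q|)$. Bounding $\langle r,\psi_i(t)\rangle$ by Lemma 2, we obtain

$$\sup_{v,\tilde v\in\mathcal C_{n(t)}}\langle v-\tilde v,\psi_i(t)\rangle^2\le C\bar\beta\,(1+\epsilon^2|J_Q|)\,\|P_Q\psi_i(t)\|^2_{U_t^{-1}}+C\epsilon^2 .$$

Integrate over $J_Q$, using (5) and $\log\det U_T\le C\log T$. Then sum over $Q$. The integral of the left side over $[1,T]$ is at most $C\bar\beta\log T\,(\tau^{-D}+T\epsilon^2)$.

By Lemma 2 this integral is also at most $CT\epsilon_i(1)^2$. It is therefore at most $C\bar\beta N_i\log T$. The expansion in Lemma 1, the triangle inequality and Lemma 3 now prove (b). The interval $[0,1]$ contributes a constant.

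*Part (c).* Use the path and the functions in (13). The Kullback–Leibler divergence between the laws of $Y$ under $d=0$ and $d=av_t$ is $\frac{a^2}2\int_0^Tv_t(x(s))^2\,\mathrm ds\le Ca^2$. Choose a constant $a>0$ so small that $\|av_t\|_k\le B$ and, by Pinsker's inequality, the total variation distance is at most $1/4$.

Under $d=0$, the interval $I_t$ then contains both $0$ and $a(v_t\circ x)^{(j)}(t)$ with probability at least $1/4$. Integrating the resulting bound on $\mathbb E|I_t|^2$ over $\mathcal T'$ proves (c). ∎

**Proof of Theorem 4**

*Regularity.* Since $\nu>2$, the candidates $v$ are uniformly bounded in $C^2$. So $a_v$ and $b_v$ are Lipschitz in $(t,x)$, uniformly in $v$. As $a_v\ge\kappa$, the same holds for $\alpha_v$, for each $\underline\alpha_n$, and for the blend $\alpha$.

The minimum defining $\underline\alpha_n$ is attained and measurable in the data. Indeed, the ball is weakly compact and metrizable, and $\alpha_v$ and the countably many constraints (9) are weakly continuous in $v$.

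The closed loop is thus well posed on each successive unit interval. While the state remains in the interior of $\mathcal X$, the path belongs to $\mathcal P_2(L)$ for a deterministic $L$.

*Safety.* Work on the event of Theorem 3(a). On this event, $\underline\alpha_{n(t)}\le\alpha\le\alpha_d$. Near $\mathcal K_d$ we have $a_d=\mathcal B_d(x,\pi_b)$ and $b_d\le a_d/\alpha_d$. Therefore

$$\mathcal B_d(x,u)=a_d-\alpha b_d\ge(1-\alpha/\alpha_d)\,a_d\ge\kappa(\alpha_d-\alpha)\ge0. \tag{20}$$

So $\exp(K_Ht)H_d(x(t))$ is nondecreasing whenever $x(t)$ is in a neighbourhood of the closed set $\mathcal K_d$. The state therefore never leaves $\mathcal K_d$.

*Regret.* Fix a time at which $\alpha<\alpha_d$, and let $v\in\mathcal C_{n(t)}$ attain $\underline\alpha_{n(t)}$. Then $\alpha_v\le\alpha<1$. Hence $b_v>a_v$, and
$$\mathcal B_v(x,u)\le a_v-\alpha b_v\le a_v-\alpha_vb_v=0.$$
Together with (20), this gives $\kappa(\alpha_d-\alpha)\le\mathcal B_d(x,u)-\mathcal B_v(x,u)$.

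With $\dot x$ denoting the true velocity,

$$\begin{aligned}\mathcal B_d-\mathcal B_v={}&\nabla\mathcal F(d)^\top\big((d-v)\circ x\big)'+\big(\nabla\mathcal F(d)-\nabla\mathcal F(v)\big)^\top\frac{\partial v}{\partial x}\dot x\\&+\nabla H_v^\top E(d-v)+K_H(H_d-H_v).\end{aligned}$$

The first term is at most $C\Delta_1(t)$, and the others are at most $C\Delta_0(t)$, where the widths are summed over components. Since $|u-\pi^*|\le C(\alpha_d-\alpha)$, Theorem 3(b) with $m=2$ and $j=0,1$ completes the proof. ∎

**Proof of Theorem 5**

*The instance.* Take $\dot x=u\in\mathbb R^D$, a scalar $d$, $\mathcal F(y)=y$ and $K_H=1$. Let $\xi$ and $Z$ be as in the proof of Theorem 2, and let $x_c$ be the centre of $\mathcal X$. Put $x(0)=\xi(0)$ and

$$h(x)=\tfrac34-x_1-64\operatorname{dist}(x,Z)^2,\qquad\pi_b=x_c-x,\qquad\pi_0=\xi(t)+\dot\xi(t)-x .$$

The function $h$ is concave and has a Lipschitz gradient. It satisfies $h<-1$ on $\partial\mathcal X$ and $h(x(0))\ge c$. By concavity, for $y\in Z$,
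$$\mathcal B_0(x,y-x)=h(x)+\nabla h(x)^\top(y-x)\ge h(y)\ge0.$$

Since $h(x_c)=\frac14$, every $d$ of sufficiently small norm satisfies Assumption 3 with $\kappa=\frac18$. Since $\xi+\dot\xi\in Z$, the oracle for $d=0$ is $\pi^*=\pi_0$.

Put $\tilde x=x-\xi$ and $\tilde u=u-\pi_0(t,x)$. Under $d=0$, on the event that the state stays in $\mathcal K_0$, we have $\dot{\tilde x}=-\tilde x+\tilde u$ and $\tilde x(0)=0$. Hence $\|\tilde x\|_{L^2}\le\|\tilde u\|_{L^2}$, and

$$\int_0^T(|\tilde x|+|\tilde u|)^2\,\mathrm dt\le4\operatorname{Reg}(T). \tag{21}$$

*Indistinguishable alternatives.* Fix a certified controller, and let $\mathbb P_0$ be the law under $d=0$. Apply (16), with $j=1$, to its random path under $\mathbb P_0$. For $t\in\mathcal T'$, let $v=-av_t$, with $v_t$ from (15).

Since $E=0$, the pair $(x,u)$ is a functional of $Y$ and the controller's randomization. By Girsanov's theorem and (16), the divergence from $\mathbb P_0$ to the law under $d=v$ is at most $Ca^2$. Choose the constant $a$ so small that $v$ satisfies Assumptions 2 and 3 and the total variation distance is at most $\frac18$. Certification under $v$ then gives

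$$\mathbb P_0\big(\mathcal B_v(x(t),u(t))\ge0\big)\ge\tfrac34. \tag{22}$$

For $t\in\mathcal T$ we have $\dot\xi_1=\frac34-\xi_1\ge c$. Thus $\mathcal B_0(\xi,\dot\xi)=0$, and
$$\mathcal B_v(\xi,\dot\xi)=-a\tau_*^{\nu-1}\dot\xi_1\le-c\tau_*^{\nu-1}.$$
The gradient of $H_v$ is uniformly bounded and Lipschitz on $\mathcal X$, and $u-\dot\xi=\tilde u-\tilde x$. The event in (22) therefore forces
$$|\tilde x(t)|+|\tilde u(t)|\ge c\tau_*^{\nu-1}.$$

*Conclusion.* Suppose that $\mathbb P_0(\operatorname{Reg}(T)<\varrho)>\frac34$. Let $\mathcal A$ be the event that this inequality holds and the state stays in $\mathcal K_0$. Then $\mathbb P_0(\mathcal A)\ge\frac58$, so $\mathcal A$ meets each event in (22) with probability at least $\frac38$. Taking the expectation of (21) on $\mathcal A$ gives

$$4\varrho\ge c\,|\mathcal T'|\,\tau_*^{2\nu-2}\ge c\,T^{(D+2)/(2\nu+D)}.$$

This is impossible when $\varrho$ is a sufficiently small constant multiple of $T^{(D+2)/(2\nu+D)}$. ∎
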